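\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,booktabs,times,natbib,parskip}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\db}{\partial^{\beta}}
\newcommand{\fML}{\hat f_{\mathrm{ML}}}

\begin{document}

\title{On Plug-in Kernel Ridge Regression for Derivatives\\ When the Design Density May Vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the derivatives of an $\alpha$-smooth Sobolev regression function of $d$ variables, in the $L_2$ norm of the design distribution. Plug-in kernel ridge regression (KRR) is known to attain the rate $n^{-(\alpha-m)/(2\alpha+d)}$ for every derivative order $m$ with one tuning parameter, provided that the design density is bounded away from zero. We remove this condition. Our designs are indexed by a number $\kappa\ge0$; they include all bounded densities when $\kappa=0$ and all $\kappa$-H\"older densities when $\kappa>0$, whatever their zero sets. For $m\geq1$, we show that KRR keeps the classical exponent if and only if $\kappa\ge2(\alpha-m)-1$. We then show that the minimax rate is
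\[
n^{-\frac{\alpha-m}{2\alpha+d}}+n^{-\frac{\kappa+1}{4m+2\kappa+2}},
\]
up to a logarithm at one critical value of $\alpha$ when $\kappa=0$. In a range of parameters, KRR misses this rate by a power of $n$ for every value of its tuning parameter. A closed-form multilevel correction of KRR attains the rate for all $m$ and $\kappa$ at once, and so restores the plug-in property.
\end{abstract}

\section{Introduction}

Rates of change are often the main object of a regression analysis, as with the gradient of a spatial surface \citep{banerjee}. In observational data the covariates rarely fill their domain evenly. They leave gaps, thin out, and gather along narrow structures. One then hopes to estimate derivatives accurately where the data lie, that is, in the $L_2$ norm of the design distribution.

Kernel ridge regression (KRR) suggests a simple method: fit once and differentiate. \cite{liuli} analyzed this plug-in estimator. Their main theorem (Theorem 14) concerns the uniform design on $[0,1]$, a kernel with Fourier eigenfunctions and eigenvalues of order $i^{-2\alpha}$, and a regression function in a H\"older-type or Sobolev class contained in the reproducing kernel Hilbert space (RKHS). For $m<\alpha-1/2$, it bounds the $L_2$ error of the $m$th derivative by a multiple of $(\log n/n)^{(\alpha-m)/(2\alpha+1)}$ with probability $1-n^{-10}$. The regularization parameter is the same for every $m$, which they call the \emph{plug-in property}.

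Other work removes the logarithm and allows several covariates, but keeps the design density bounded away from zero. For the regression function itself no such bound is needed \citep{caponnetto}. In this paper we determine what happens to the derivatives without it.

The obstacle is easy to describe. Suppose that an isolated slab of width $\delta$ carries a density of order one. A smooth function that vanishes to order $m$ on the middle of the slab has squared norm of order $\delta^{2m+1}$ there, while its $m$th derivative has squared norm of order $\delta$. If $\delta=n^{-1/(2m+1)}$, the data cannot detect the function, and the derivative cannot be estimated faster than $n^{-1/(4m+2)}$. We prove that no bounded density creates a worse obstacle, and we construct one estimator that is optimal for all derivative orders.

\subsection{Related work}

\cite{stone} established the rate $n^{-(\alpha-m)/(2\alpha+d)}$ for densities bounded below. \cite{blanchard} and \cite{fischer} proved optimal rates for KRR in norms defined by powers of the kernel integral operator. When the density is bounded above and below these are Sobolev norms, and derivative rates without a logarithm follow in every dimension. We claim no novelty for that case. \cite{houli} treated full H\"older--Zygmund balls under Sobolev, pointwise and uniform derivative losses. \cite{tuozou} studied linear functionals of KRR, and \cite{liuligp} studied Gaussian process posteriors with empirical Bayes tuning. The optimal derivative rates in these papers require a design comparable to the uniform one. When the density vanishes, the identification of the operator norms with Sobolev norms is lost.

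Vanishing densities have been studied for function values by \cite{gaiffas}, under regular variation, and by \cite{shz}, under a doubling condition. Our design condition is a relaxation of the minimal mass assumption of \cite{gadat}. \cite{ma} showed that KRR can be suboptimal under covariate shift. \cite{pathak} gave a variational formula for the minimax risk over an ellipsoid, attained by a ridge estimator that depends on the design law and on the loss. Here the rate is explicit, and the estimator depends on neither. To our knowledge, the rate and the threshold for KRR found below are new.

Corrections on nested grids are familiar in kernel interpolation \citep{floater}, and \cite{jin} assigned different ridge parameters to different frequency bands in operator learning. Our estimator is related to both ideas. Its levels are separated by projections that depend on the design. Our main inequality uses the classical sublevel set estimate \citep{ccw} and the embedding of the Besov space $B^{1/2}_{2,1}(\bbR)$ into the functions of finite quadratic variation \citep{peetre}.

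\subsection{Contributions}
\begin{enumerate}[(1)]
\item We prove an interpolation inequality for derivatives with respect to a density that may vanish on an arbitrary set (Theorem~\ref{thm:gn}).
\item We extend the main theorem of \cite{liuli}, for the same estimator and without the logarithm, to multivariate designs with no lower bound on the density (Theorem~\ref{thm:krr}). The threshold on the design index $\kappa$ is sharp (Theorem~\ref{thm:krrlow}).
\item We find the minimax exponent for every $\kappa\ge0$, including the class of all bounded densities. One multilevel KRR estimator attains it for all derivative orders and all $\kappa$ (Theorems~\ref{thm:ml} and~\ref{thm:low}).
\end{enumerate}

\subsection{Notation}
Let $\mX=[0,1]^d$, and let $B(x,r)$ be the open Euclidean ball. We write $W^\alpha$ for the $L_2$-Sobolev space of real order $\alpha$, and $\|\cdot\|_{L_2}$ for the norm with respect to Lebesgue measure. For a multi-index $\beta$, $\db$ is the weak derivative of order $m=|\beta|$. For $\kappa>0$, $C^\kappa$ consists of the functions with bounded derivatives up to order $\lceil\kappa\rceil-1$, the highest being H\"older continuous with exponent $\kappa-\lceil\kappa\rceil+1$. The $C^0$ norm is the supremum norm. The constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on the parameters $\alpha,d,A,\kappa,L,R,\sigma$ introduced below.

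\section{Plug-in KRR estimators for function derivatives}\label{sec:model}

We observe
\[
y_i=f_0(X_i)+\varepsilon_i,\qquad i=1,\dots,n,
\]
where the $X_i$ are iid from an unknown law $P$ on $\mX$ with density $p$. We set $p=0$ outside $\mX$. Given $X=(X_1,\dots,X_n)$, the errors are independent, centered and sub-Gaussian with variance proxy $\sigma^2$. Put
\[
\|g\|_P^2=\int g^2\,dP,\qquad \|g\|_n^2=\frac1n\sum_{i=1}^ng(X_i)^2 .
\]
As in \cite{liuli}, the goal is to estimate $\db f_0$ in the norm $\|\cdot\|_P$. Let $K$ be a Mercer kernel with RKHS $\bbH$. The KRR estimator is
\[
\hat f_\lambda=K(\cdot,X)[K(X,X)+n\lambda I_n]^{-1}y,
\]
and the plug-in estimator is $\db\hat f_\lambda$.

We now define the multilevel estimator. Give $\bbH$ the equivalent Hilbert norm
\[
\|g\|_\lambda^2=\|g\|_\bbH^2+\lambda^{-1}\|g\|_n^2 .
\]
Its reproducing kernel is the empirical equivalent kernel
\[
\tilde K_\lambda(x,x')=K(x,x')-K(x,X)[K(X,X)+n\lambda I_n]^{-1}K(X,x').
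\]
With $\alpha$ the order of the kernel (Assumption~\ref{ass:A} below), let
\[
J=\Big\lfloor\frac{\log_2n}{2\alpha+d}\Big\rfloor,\qquad \lambda_j=\frac{2^{jd}}{n},\qquad G_j=2^{-j}\mathbb Z^d\cap\mX .
\]
For $0\le j<J$, let $Q_j$ be interpolation on the grid $G_j$ with the kernel $\tilde K_{\lambda_j}$:
\[
Q_jg=\tilde K_{\lambda_j}(\cdot,G_j)\,\tilde K_{\lambda_j}(G_j,G_j)^{+}\,g(G_j),
\]
where $+$ denotes the pseudo-inverse. Thus $Q_j$ is an orthogonal projection for $\|\cdot\|_{\lambda_j}$, its rank is at most $(2^j+1)^d$, and $Q_jg=g$ on $G_j$ for all $g\in\bbH$. The \emph{multilevel KRR estimator} is
\begin{equation}\label{eq:ml}
\fML=\hat f_{\lambda_J}+\sum_{j=0}^{J-1}Q_j\big(\hat f_{\lambda_j}-\hat f_{\lambda_{j+1}}\big).
\end{equation}
Since $\lambda_J\asymp n^{-2\alpha/(2\alpha+d)}$, the first term is KRR with its usual tuning. The other terms replace its coarse features by those of less regularized fits. The estimator is linear in $y$, and we estimate every $\db f_0$ by $\db\fML$.

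\section{Non-asymptotic analysis}\label{sec:nonasym}

\subsection{Preliminaries}

\begin{assumption}\label{ass:A}
For some $\alpha>d/2$ and $A>0$, we have $\|g\|_{W^\alpha(\mX)}\le A\|g\|_\bbH$ for all $g\in\bbH$. Every $g\in C_c^\infty((1/8,7/8)^d)$ belongs to $\bbH$ and satisfies $\|g\|_\bbH\le A\|g\|_{W^\alpha(\bbR^d)}$.
\end{assumption}

The second part is used only for lower bounds. Assumption~\ref{ass:A} holds for the Mat\'ern kernel of smoothness $\alpha-d/2$, where $\bbH=W^\alpha(\mX)$. It also holds for the kernels $K_\alpha$ of \cite{liuli}. There $\bbH$ is their periodic Sobolev class, which contains their H\"older-type class.

\begin{assumption}\label{ass:B}
For some $\kappa\ge0$ and $L>0$,
\[
p(x)\le L\big\{\delta^{-d}P(B(x,\delta))+\delta^\kappa\big\}\qquad\text{for all }x\in\mX,\ 0<\delta\le1 .
\]
\end{assumption}

We write $\mathcal P(\kappa,L)$ for this class of designs. Taking $\delta=1$ shows that $p\le2L$. The assumption limits the height of narrow isolated features of $p$, and it imposes no lower bound.

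\begin{lemma}\label{lem:ex}
\begin{enumerate}[(a)]
\item If $p\le L$, then $P\in\mathcal P(0,L)$.
\item If $p\in C^\kappa(\mX)$, then $P\in\mathcal P(\kappa,L)$ with $L$ depending only on $\kappa$, $d$ and $\|p\|_{C^\kappa}$.
\item Suppose that $p$ lies between two positive constants on a set $\Omega$ and vanishes elsewhere, and that $|\Omega\cap B(x,\delta)|\ge c_\Omega\delta^d$ for some $c_\Omega>0$ and all $x\in\Omega$, $\delta\le1$. Then Assumption~\ref{ass:B} holds for every $\kappa$.
\end{enumerate}
\end{lemma}

For a derivative of order $m<\alpha$, we use throughout the exponents
\begin{equation}\label{eq:exp}
\rho=\frac{\kappa+1}{2m+\kappa+1},\qquad s=2(\alpha-m)-1 .
\end{equation}
For $m\ge1$, the conditions $\kappa\ge s$ and $\rho\ge1-m/\alpha$ are equivalent.

\subsection{Bounds in the empirical equivalent norm}

The three lemmas of this subsection require only Assumption~\ref{ass:A}. The first is a standard estimate for functions with many zeros \citep[cf.][]{nww}.

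\begin{lemma}\label{lem:zeros}
If $g\in\bbH$ vanishes on $G_j$, then $\|g\|_{L_2(\mX)}\lesssim2^{-j\alpha}\|g\|_\bbH$ and $\|g\|_\infty\lesssim2^{-j(\alpha-d/2)}\|g\|_\bbH$.
\end{lemma}

Let $S_\lambda f$ be the KRR fit to the noiseless responses $f(X)$, and let $v_\lambda$ be the fit to the errors. Then $\hat f_\lambda=S_\lambda f_0+v_\lambda$.

\begin{lemma}\label{lem:krr}
The following hold for every value of $X$ and every $0<\lambda\le1$.
\begin{enumerate}[(a)]
\item $\|S_\lambda f-f\|_\lambda\le\|f\|_\bbH$ for all $f\in\bbH$.
\item If $D$ is a finite-rank operator on $(\bbH,\|\cdot\|_\lambda)$ that depends only on $X$, then
\[
\EE[\|Dv_\lambda\|_\lambda^2\mid X]\le\sigma^2(n\lambda)^{-1}\rank(D)\,\|D\|^2 .
\]
\item $\EE[\|v_\lambda\|_\lambda^2\mid X]\lesssim\lambda^{-d/(2\alpha)}/(n\lambda)$. For $t>0$, we have $\|v_\lambda\|_\lambda^2\lesssim(\lambda^{-d/(2\alpha)}+t)/(n\lambda)$ with conditional probability at least $1-e^{-t}$.
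\end{enumerate}
\end{lemma}

The next lemma compares the empirical and population norms. A direct use of the operator Bernstein inequality would require $t\gtrsim\log n$. We need $t$ of order one, because $\lambda_0=1/n$.

\begin{lemma}\label{lem:compare}
For every law $P$ on $\mX$ and every $t\ge1$, with probability at least $1-Ce^{-ct}$,
\begin{equation}\label{eq:compare}
\big|\|g\|_n^2-\|g\|_P^2\big|\le\frac12\Big(\|g\|_P^2+\frac tn\|g\|_\bbH^2\Big)\qquad\text{for all }g\in\bbH .
\end{equation}
Hence there is a function $\Lambda\ge1$ of $X$ with $\EE\Lambda\lesssim1$ such that
\begin{equation}\label{eq:Lambda}
\lambda^{-1}\|g\|_P^2\le2\Lambda\|g\|_\lambda^2\qquad\text{for all }g\in\bbH,\ \lambda\ge1/n .
\end{equation}
\end{lemma}

\subsection{A derivative bound for vanishing densities}

The following deterministic inequality converts these estimates into bounds on derivatives.

\begin{theorem}\label{thm:gn}
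Suppose that Assumption~\ref{ass:B} holds, $m=|\beta|<\alpha$ and $0<\lambda\le h^{2\alpha}\le1$. Then every $g\in W^\alpha(\mX)$ satisfies
\[
\|\db g\|_P^2\lesssim\Psi(\lambda,h)\Big\{\|g\|_{W^\alpha(\mX)}^2+h^{-2\alpha}\|g\|_{L_2(\mX)}^2+\lambda^{-1}\|g\|_P^2\Big\},
\]
where
\[
\Psi(\lambda,h)=
\begin{cases}
\lambda^{1-m/\alpha}+\lambda^\rho h^{s(1-\rho)}&\text{if }s>0,\\
\lambda^{1-m/\alpha}\log^2(eh^{2\alpha}/\lambda)&\text{if }s=\kappa=0,\\
\lambda^{1-m/\alpha}&\text{otherwise.}
\end{cases}
\]
\end{theorem}

{\bf Remark} The term $\lambda^{1-m/\alpha}$ is the one given by the Gagliardo--Nirenberg inequality for Lebesgue measure. The term $\lambda^\rho h^{s(1-\rho)}$ accounts for thin parts of the design. It is small for functions that oscillate at a fine scale $h$, so a large $\lambda$ does the most harm to the coarse components of the error. This is the reason for the form of \eqref{eq:ml}.

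\section{Minimax optimal rates for Sobolev class functions}\label{sec:rates}

Assumption~\ref{ass:A} is in force throughout this section. We begin with ordinary KRR.

\begin{theorem}\label{thm:krr}
Let $P\in\mathcal P(\kappa,L)$, $\|f_0\|_\bbH\le R$, and $\lambda\in[1/n,1]$ with $\lambda\asymp n^{-2\alpha/(2\alpha+d)}$. With probability at least $1-C\exp(-cn^{d/(2\alpha+d)})$, simultaneously for all $\beta$ with $m=|\beta|<\alpha$,
\[
\|\db\hat f_\lambda-\db f_0\|_P\lesssim n^{-\frac{\min\{\alpha-m,\ \alpha\rho\}}{2\alpha+d}} .
\]
If $s=\kappa=0$, the right side is multiplied by $\log(en)$. Apart from that case, the rate is $n^{-(\alpha-m)/(2\alpha+d)}$ whenever $m=0$ or $\kappa\ge2(\alpha-m)-1$.
\end{theorem}

By Lemma~\ref{lem:ex}(c), the uniform design on $[0,1]$ is covered with arbitrarily large $\kappa$. This gives the conclusion of Theorem 14 of \cite{liuli} with the logarithm removed from both the rate and $\lambda$. By Lemma~\ref{lem:ex}(b), the same conclusion holds in every dimension for every sufficiently smooth density, whatever its zero set.

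The threshold on $\kappa$ cannot be lowered. In the two lower bounds below, the errors are $N(0,\sigma^2)$ and independent of $X$, and $L$ is at least a constant $L_0(\kappa,d)$.

\begin{theorem}\label{thm:krrlow}
Let $m=|\beta|\ge1$ and $0\le\kappa<2(\alpha-m)-1$, and put $\gamma=(2m+d)/(2\alpha)$. For every $\lambda_*\in[C/n,c]$ there are $P\in\mathcal P(\kappa,L)$ and $f_0$ with $\|f_0\|_\bbH\le R$ such that
\[
\EE\|\db\hat f_\lambda-\db f_0\|_P^2\gtrsim
\begin{cases}\lambda_*^{\rho}&\text{for all }\lambda\ge\lambda_*,\\ n^{-1}\lambda_*^{-\gamma}&\text{for all }0<\lambda\le\lambda_*.\end{cases}
\]
In particular, for each large $n$ there is such a pair $(P,f_0)$ with
\begin{equation}\label{eq:krrlow}
\inf_{\lambda>0}\EE\|\db\hat f_\lambda-\db f_0\|_P^2\gtrsim n^{-\rho/\max\{1,\,\rho+\gamma\}} .
\end{equation}
\end{theorem}

The choice $\lambda_*=\lambda$ shows that the exponent in Theorem~\ref{thm:krr} is exact. Moreover, $\rho<1-m/\alpha$ gives
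\[
\frac{\rho}{\rho+\gamma}<\frac{1-m/\alpha}{1-m/\alpha+\gamma}=\frac{2(\alpha-m)}{2\alpha+d},
\]
so by \eqref{eq:krrlow} no value of $\lambda$ recovers the classical exponent.

We now turn to the main result. Define
\[
r_n(m,\kappa)=n^{-\frac{\alpha-m}{2\alpha+d}}+n^{-\frac{\kappa+1}{4m+2\kappa+2}} .
\]

\begin{theorem}\label{thm:ml}
For every $\kappa\ge0$, all $L,R>0$, and every $\beta$ with $m=|\beta|<\alpha$,
\[
\sup_{P\in\mathcal P(\kappa,L)}\ \sup_{\|f_0\|_\bbH\le R}\big(\EE\|\db\fML-\db f_0\|_P^2\big)^{1/2}\lesssim r_n(m,\kappa).
\]
In the one case $\kappa=0$, $m\ge1$, $\alpha=m+\frac12+\frac d{4m}$, the right side is multiplied by $\log(en)$.
\end{theorem}

\begin{theorem}\label{thm:low}
For every $\kappa\ge0$ and every $\beta$ with $m=|\beta|<\alpha$,
\[
\sup_{P\in\mathcal P(\kappa,L)}\ \inf_{T}\ \sup_{\|f_0\|_\bbH\le R}\big(\EE\|T-\db f_0\|_P^2\big)^{1/2}\gtrsim r_n(m,\kappa),
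\]
where $T$ ranges over all estimators, which may use $P$. The bound remains true if the first supremum is restricted to densities in a fixed, sufficiently large ball of $C^\kappa$. For $m\ge1$ there is also one such density, not depending on $n$, under which the minimax root mean squared error is at least $c\,n^{-\rho/2}(\log en)^{-C}$ for all $n$.
\end{theorem}

{\bf Remark} The estimator $\fML$ does not use $m$, $\kappa$, $L$, $R$ or $\sigma$. It therefore has the plug-in property on every class $\mathcal P(\kappa,L)$, and it adapts to $\kappa$ at no cost in rate. When $m\ge1$ and $\kappa<s$, ordinary KRR with its usual tuning is slower by a power of $n$. If in addition $\rho+\gamma>1$, it is slower by a power of $n$ for every $\lambda$, even one chosen for the given $m$ and $P$.

{\bf Remark} For $m\ge1$, the classical exponent is attainable if and only if
\[
\kappa+1\ge\frac{2m}{2m+d}\cdot2(\alpha-m),
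\]
whereas ordinary KRR needs $\kappa+1\ge2(\alpha-m)$. In particular, if $\alpha<m+\frac12+\frac d{4m}$, then $\fML$ attains the classical rate under every bounded density. For larger $\alpha$, the minimax exponent over bounded densities stays at $1/(4m+2)$. Table~\ref{tab} gives two examples.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
$d$&Classical&Minimax and $\fML$&KRR, best $\lambda$&KRR, usual $\lambda$\\
\midrule
1&$1/5$&$1/6$&at most $2/13$&$2/15$\\
3&$1/7$&$1/7$&at most $2/19$&$2/21$\\
\bottomrule
\end{tabular}
\caption{Exponent $a$ in the rate $n^{-a}$ for $\alpha=2$ and $m=1$. The last three columns refer to the class of all densities bounded by $L$.}
\label{tab}
\end{table}

\section{Practical consideration}

\textbf{Kernel selection and tuning.} Any kernel satisfying Assumption~\ref{ass:A} may be used, and its eigenfunctions need not be known or bounded. The parameters $\lambda_j$ and $J$ are determined by $n$, $d$ and $\alpha$. Neither the density nor its support has to be estimated.

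\textbf{Computational complexity.} One eigendecomposition of $K(X,X)$, at cost $O(n^3)$, serves all levels. Level $j$ then costs $O(n^2|G_j|)$. Since $\sum_{j<J}|G_j|\lesssim n^{d/(2\alpha+d)}\le n^{1/2}$, the corrections add $O(n^{5/2})$ operations. The result is a finite expansion in the functions $K(\cdot,z)$, with $z$ a design point or a grid point, and it can be differentiated term by term.

\section{Discussion}

A lower bound on the design density is irrelevant to the usual rate for the regression function, but it matters for derivatives. Without it, the plug-in property of KRR survives exactly when the density has no tall thin features, in the sense of Assumption~\ref{ass:B} with $\kappa\geq s$. Below this threshold, a low-rank correction restores the property, at a minimax rate that may be slower than the classical one.

Some questions remain. We have not determined whether the logarithm in the critical case of Theorem~\ref{thm:ml} is necessary. Like the main theorem of \cite{liuli}, our results take $\alpha$ as known and $f_0$ in the RKHS. Adaptation to $\alpha$, the range $\alpha\le d/2$, and losses other than $L_2(P)$ are not treated here.

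\appendix
\section{Proofs}

We use four known results.

\begin{enumerate}[(F1)]
\item \emph{Polynomial approximation} \citep{dupont}, combined with Sobolev embedding. Let $D$ be a ball or cube of diameter $\delta$, let $t>d/2$, and let $|g|_{t,D}$ be the top-order Sobolev--Slobodeckij seminorm of $g\in W^t(D)$. There is a polynomial $q$ of degree less than $\lceil t\rceil$ such that $\|\partial^\nu(g-q)\|_{L_\infty(D)}\le C\delta^{t-|\nu|-d/2}|g|_{t,D}$ for all $|\nu|<t-d/2$.
\item \emph{Quadratic forms} \citep{hsu}. If $\varepsilon$ has independent centered sub-Gaussian entries with proxy $\sigma^2$ and $\Gamma\succeq0$, then $\varepsilon^T\Gamma\varepsilon\le\sigma^2(2\tr\Gamma+3t\|\Gamma\|)$ with probability at least $1-e^{-t}$.
\item \emph{Operator Bernstein inequality} (\citealp[Theorem 7.7.1]{tropp}; see \citealp{minsker} for Hilbert spaces). Let $Y_i$ be independent centered self-adjoint Hilbert--Schmidt operators with $\|Y_i\|\le b$ and $\sum_i\EE Y_i^2\preceq V$, where $\|V\|\le v$. Then
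\[
\PP\Big(\Big\|\sum_iY_i\Big\|>\epsilon\Big)\le C\Big(1+\frac{\tr V}{v}\Big)\exp\Big(-\frac{\epsilon^2/2}{v+b\epsilon/3}\Big).
\]
This form follows by enlarging $V$ by a rank-one operator so that its norm is $v$. For $\epsilon<\sqrt v+b/3$ the bound is trivial.
\item \emph{Sublevel sets} \citep{ccw}. If $m\geq1$ and a smooth function satisfies $|\phi^{(m)}|\ge a>0$ on an interval $I$, then $|\{x\in I:|\phi(x)|\le t\}|\le C_m(t/a)^{1/m}$.
\end{enumerate}

\subsection{Proofs in Sections 3.1 and 3.2}

\begin{proof}[Proof of Lemma~\ref{lem:ex}]
Parts (a) and (c) are immediate. For (b), let $\kappa>0$, and let $q$ be the Taylor polynomial of $p$ at $x$ of degree $\lceil\kappa\rceil-1$. The set $\mX\cap B(x,\delta)$ contains a cube $D$ with vertex $x$ and side $\delta/(2\sqrt d)$. On $D$ we have $|p-q|\le C\|p\|_{C^\kappa}\delta^\kappa$. By equivalence of norms on polynomials, and since $p\ge0$,
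\[
p(x)=q(x)\le\frac C{|D|}\int_D|q|\le C\delta^{-d}P(B(x,\delta))+C\|p\|_{C^\kappa}\delta^\kappa,
\]
with $C$ depending only on $\kappa$ and $d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zeros}]
Let $h=2^{-j}$ and $k=\lceil\alpha\rceil$. If $kh>1$, the claim is the Sobolev embedding. Otherwise, cover $\mX$ with bounded overlap by cubes $D$ of side $kh$ with vertices in $G_j$. On each $D$ take $q$ from (F1) with $t=\alpha$. The supremum of $|q|$ on $D$ is at most a constant times its maximum on $D\cap G_j$, where $|q|=|g-q|$. Hence $\|g\|_{L_\infty(D)}\lesssim h^{\alpha-d/2}|g|_{\alpha,D}$. This gives the second bound. The first follows from $\sum_D|g|_{\alpha,D}^2\lesssim\|g\|_{W^\alpha(\mX)}^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:krr}]
The normal equations state that, for all $g\in\bbH$,
\[
\langle S_\lambda f-f,g\rangle_\lambda=-\langle f,g\rangle_\bbH,\qquad \langle v_\lambda,g\rangle_\lambda=\frac1{n\lambda}\sum_i\varepsilon_ig(X_i).
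\]
The first gives (a). By the second, $\langle v_\lambda,g\rangle_\lambda$ has conditional variance at most $\sigma^2(n\lambda)^{-1}\|g\|_\lambda^2$. Applying this to $g=D^*e$, with $e$ running through an orthonormal basis of the range of $D$, gives (b).

For (c), the second equation gives $\|v_\lambda\|_\lambda^2=\varepsilon^T\Gamma\varepsilon$, where
\[
\Gamma=(n\lambda)^{-2}\tilde K_\lambda(X,X)=(n\lambda)^{-1}K(X,X)[K(X,X)+n\lambda I_n]^{-1}.
\]
Thus $\|\Gamma\|\le1/(n\lambda)$. Choose $j\geq0$ with $2^{-2j\alpha}\asymp\lambda$. Write $K=K_1+K_2$, where $K_2$ is the reproducing kernel of the subspace of functions vanishing on $G_j$. Then $K_1$ has rank at most $|G_j|$, and $K_2(x,x)\lesssim2^{-j(2\alpha-d)}$ by Lemma~\ref{lem:zeros}. By Weyl's inequality, the $(|G_j|+i)$th eigenvalue of $K(X,X)$ is at most the $i$th eigenvalue of $K_2(X,X)$. Therefore
\[
n\lambda\tr\Gamma\le|G_j|+\frac{\tr K_2(X,X)}{n\lambda}\lesssim2^{jd}\asymp\lambda^{-d/(2\alpha)} .
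\]
This proves the bound on the expectation, and (F2) gives the tail bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Give $\bbH$ the squared norm $n\|g\|_P^2+t\|g\|_\bbH^2$. Let $\xi_x$ represent evaluation at $x$ in this norm, and put $\ell(x)=\|\xi_x\|^2$. Then $n\EE[\xi_{X_1}\otimes\xi_{X_1}]\preceq I$, and $\ell\le C_0/t$ by Sobolev embedding. Inequality \eqref{eq:compare} says that $\sum_i\xi_{X_i}\otimes\xi_{X_i}$ is within $1/2$ of its mean in operator norm.

We first bound the mass of the points where $\ell$ is large. The space $\bbH$ embeds in $C^\eta$ for some $\eta\in(0,1)$. Put $a=d/(2\eta)$. For $0<u\le C_0$, partition $\mX$ into at most $Cu^{-a}$ cubes, on each of which every $g\in\bbH$ oscillates by at most $(u/2)^{1/2}\|g\|_\bbH$. If $x$ lies in such a cube $D$ and $P(D)>0$, then
\[
|g(x)|\le P(D)^{-1/2}\|g\|_P+(u/2)^{1/2}\|g\|_\bbH,\qquad\text{so}\qquad\ell(x)\le\frac1{nP(D)}+\frac u2 .
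\]
Hence $\{\ell>u\}$ meets only cubes with $nP(D)<2/u$, and $nP(\ell>u)\lesssim u^{-1-a}$.

For $l\ge0$ let $u_l=2^{-l}C_0/t$ and $\mX_l=\{u_{l+1}<\ell\le u_l\}$. Apply (F3) to the centered versions of $\xi_{X_i}\otimes\xi_{X_i}1_{\mX_l}(X_i)$, with $b=v=u_l$ and
\[
V=u_l\,n\EE[\xi_{X_1}\otimes\xi_{X_1}1_{\mX_l}(X_1)],\qquad\frac{\tr V}{u_l}\le u_l\,nP(\mX_l)\lesssim u_l^{-a}.
\]
Take $\epsilon_l=2^{-l/4}/16$, so that $\sum_l\epsilon_l<1/2$. The probability that the deviation at some level $l$ exceeds $\epsilon_l$ is at most
\[
C\sum_{l\ge0}(2^lt)^a\exp(-c2^{l/2}t)\le C'e^{-c't}.
\]
Summing the deviations over the levels proves \eqref{eq:compare}.

Finally, let $\Lambda=\max\{1,\sup_{\|g\|_\bbH\le1}n(\|g\|_P^2-2\|g\|_n^2)\}$. Then \eqref{eq:Lambda} holds. Since \eqref{eq:compare} implies $\Lambda\le t$, we have $\EE\Lambda\lesssim1$.
\end{proof}

\subsection{Proofs in Section 3.3}

We treat separately the points where $p$ is large and where it is small, relative to a scale $\delta$. The first lemma handles the former by a standard point-selection argument.

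\begin{lemma}\label{lem:thick}
Suppose that Assumption~\ref{ass:B} holds, $0<\delta\le1$ and $p(x)>2L\delta^\kappa$. Every polynomial $q$ of degree less than $k$ satisfies
\[
p(x)\,\delta^d\,\|q\|_{L_\infty(B(x,\delta))}^2\le C(k,d,L)\int_{B(x,\delta)}q^2\,dP .
\]
\end{lemma}

\begin{proof}
Let $a=d+2k$ and $F(y)=p(y)(\delta-|y-x|)^a$ for $y\in B(x,\delta)$. Choose $y$ with $F(y)\ge\max\{F(x),\frac12\sup F\}$, and put $r=(\delta-|y-x|)/2$. Then $B(y,r)\subset B(x,\delta)$ and
\[
p(y)\ge p(x),\qquad p(y)r^a\ge2^{-a}p(x)\delta^a,\qquad p\le2^{a+1}p(y)\ \text{ on }B(y,r).
\]
Since $p(y)>2Lr^\kappa$, Assumption~\ref{ass:B} gives $P(B(y,r))\ge r^dp(y)/(2L)$.

Let $M=\|q\|_{L_\infty(B(y,r))}>0$. The fraction of the volume of $B(y,r)$ on which $|q|\le\epsilon M$ tends to zero with $\epsilon$, uniformly in $q$, $y$ and $r$. This follows by scaling and compactness, because a nonzero polynomial vanishes only on a null set. By the upper bound on $p$, we can thus fix $\epsilon=\epsilon(k,d,L)$ so that this part of $B(y,r)$ has $P$-mass at most $r^dp(y)/(4L)$. It follows that
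\[
\int_{B(y,r)}q^2\,dP\ge\frac{\epsilon^2}{4L}\,p(y)r^dM^2 .
\]
Since $B(x,\delta)\subset B(y,2\delta)$, polynomial growth gives $M\ge c(r/\delta)^k\|q\|_{L_\infty(B(x,\delta))}$. The lower bound on $p(y)r^a$ completes the proof.
\end{proof}

The second lemma shows that a derivative has little energy on the set where it is much larger than the function.

\begin{lemma}\label{lem:thin}
Let $u=\sum_lg_l$ be a finite sum of real functions $g_l\in L_2(\bbR^d)$ whose Fourier transforms are supported in $\{|\omega|\le2^l\}$. For every unit vector $e$, $m\ge1$ and $\delta>0$,
\[
\int_{\{|u|<\delta^m|\partial_e^mu|\}}|\partial_e^mu|^2\,dx\le C_m\,\delta\Big(\sum_l2^{l(m+1/2)}\|g_l\|_{L_2}\Big)^2 .
\]
\end{lemma}

\begin{proof}
Restrict $u$, $\partial_e^mu$ and $\partial_e^mg_l$ to a line parallel to $e$, and call the restrictions $\phi$, $w=\phi^{(m)}$ and $w_l$. They are smooth. On almost every line, all $w_l$ lie in $W^1(\bbR)$, so $w$ tends to zero at $\pm\infty$. Hence $w$ tends to zero at both ends of each component of $\{w\ne0\}$.

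In each component choose a point $t_0$. For $i\geq0$, let $t_{i+1}$ be the first point after $t_i$ at which $|w|$ equals $2|w(t_i)|$ or $|w(t_i)|/2$. Proceed in the same way to the left of $t_0$. By continuity, these points do not accumulate inside the component. We obtain non-overlapping compact intervals $I$ that cover $\{w\ne0\}$, and numbers $a_I>0$, such that
\[
a_I/2\le|w|\le2a_I\ \text{ on }I,\qquad|\Delta_Iw|\ge a_I/2,
\]
where $\Delta_I$ denotes the increment over $I$. Within $I$, the set $\{|\phi|<\delta^m|w|\}$ is contained in $\{|\phi|\le2\delta^ma_I\}$, which has length at most $C_m\delta$ by (F4). Consequently
\begin{equation}\label{eq:qv}
\int_{\{|\phi|<\delta^m|w|\}}w^2\le C_m\delta\sum_I|\Delta_Iw|^2 .
\end{equation}

For any compact interval $I$, any $v\in W^1(I)$ and any $\eta>0$,
\[
|\Delta_Iv|^2\le8\eta^{-1}\int_Iv^2+8\eta\int_I(v')^2 .
\]
If $|I|\le\eta$, this is the Cauchy--Schwarz inequality. Otherwise, compare the value at each endpoint with the average over the adjacent subinterval of length $\eta$. We apply the bound to $w_l$ with $\eta=2^{-l}$. By the triangle inequality in $\ell_2$,
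\[
\Big(\sum_I|\Delta_Iw|^2\Big)^{1/2}\le\sqrt8\sum_l\Big(2^{l/2}\|w_l\|_{L_2(\bbR)}+2^{-l/2}\|w_l'\|_{L_2(\bbR)}\Big).
\]
Insert this in \eqref{eq:qv} and integrate over the lines. The claim follows from Minkowski's inequality and the bounds $\|\partial_e^ig_l\|_{L_2}\le2^{li}\|g_l\|_{L_2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gn}]
The case $m=0$ is trivial, so let $m\ge1$. By homogeneity, assume that the expression in braces is at most one. Extend $g$ to $\bbR^d$ by an operator that is bounded on both $L_2$ and $W^\alpha$ \citep[Chapter VI, and interpolation]{stein}. Let $g_0$ be the part of $g$ with frequencies $|\omega|\le1$, and for $l\geq1$ let $g_l$ be the part with $2^{l-1}<|\omega|\le2^l$. Then
\[
\|g_l\|_{L_2}\lesssim\min\{h^\alpha,2^{-l\alpha}\}.
\]
Fix $\delta\in(0,1]$ and an integer $k>\alpha+d/2$, and let $u=\sum_{2^l\le1/\delta}g_l$. Plancherel's identity and $p\le2L$ give
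\begin{equation}\label{eq:lowpass}
\|g-u\|_P\lesssim\delta^\alpha,\qquad\|\db(g-u)\|_P\lesssim\delta^{\alpha-m},\qquad\|\nabla^ku\|_{L_2}\lesssim\delta^{\alpha-k}.
\end{equation}
In particular, $\|u\|_P^2\lesssim\lambda+\delta^{2\alpha}$. Let $E=\{p>2L\delta^\kappa\}$.

For $x\in E$, let $B=B(x,\delta)$, and let $q$ approximate $u$ on $B$ as in (F1) with $t=k$. We have $|\db q(x)|\lesssim\delta^{-m}\|q\|_{L_\infty(B)}$. Lemma~\ref{lem:thick}, (F1) and $p\le2L$ then give
\[
p(x)|\db u(x)|^2\lesssim\delta^{-2m-d}\Big(\int_Bu^2\,dP+\delta^{2k}\int_B|\nabla^ku|^2\Big).
\]
Integrating over $x\in E$ and using \eqref{eq:lowpass},
\begin{equation}\label{eq:E}
\int_E|\db u|^2\,dP\lesssim\delta^{-2m}\|u\|_P^2+\delta^{2(\alpha-m)} .
\end{equation}

By polarization, $\db$ is a fixed finite linear combination of directional derivatives $\partial_e^m$. For each $e$, split the complement of $E$ according to whether $|u|\ge\delta^m|\partial_e^mu|$. Since $p\le2L\delta^\kappa$ there, Lemma~\ref{lem:thin} yields
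\begin{equation}\label{eq:Ec}
\int_{E^c}|\db u|^2\,dP\lesssim\delta^{-2m}\|u\|_P^2+\delta^{\kappa+1}\Theta^2,\qquad\Theta=\sum_{1\le2^l\le1/\delta}2^{l(m+1/2)}\min\{h^\alpha,2^{-l\alpha}\}.
\end{equation}
Combining \eqref{eq:lowpass}--\eqref{eq:Ec}, we obtain
\begin{equation}\label{eq:three}
\|\db g\|_P^2\lesssim\delta^{-2m}\lambda+\delta^{2(\alpha-m)}+\delta^{\kappa+1}\Theta^2 .
\end{equation}

If $s>0$, then $\Theta^2\lesssim h^s$. Choose
\[
\delta=\min\big\{\lambda^{1/(2\alpha)},\ (\lambda h^{-s})^{1/(2m+\kappa+1)}\big\}.
\]
The last two terms of \eqref{eq:three} are then at most a constant times the first. The first equals $\max\{\lambda^{1-m/\alpha},\lambda^\rho h^{s(1-\rho)}\}$, because $1-\rho=2m/(2m+\kappa+1)$.

If $s\le0$, choose $\delta=\lambda^{1/(2\alpha)}\le h$, so that the first two terms equal $\lambda^{1-m/\alpha}$. For $s<0$ we have $\Theta^2\lesssim\delta^s$, and the third term is at most $C\delta^\kappa\lambda^{1-m/\alpha}$. For $s=0$ we have $\Theta\lesssim\log(eh/\delta)$, and the third term is at most $C\delta^\kappa\log^2(eh/\delta)\lambda^{1-m/\alpha}$. If $\kappa>0$, the factor $\delta^\kappa$ absorbs the logarithm.
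\end{proof}

\subsection{Proofs in Section 4}

\begin{proof}[Proof of Theorem~\ref{thm:krr}]
Apply Lemmas~\ref{lem:krr} and~\ref{lem:compare} with $t=n\lambda\asymp\lambda^{-d/(2\alpha)}\asymp n^{d/(2\alpha+d)}$. With the stated probability, $g=\hat f_\lambda-f_0$ satisfies $\|g\|_\lambda\lesssim1$ and $\lambda^{-1}\|g\|_P^2\le2\|g\|_\lambda^2$. On this event, Theorem~\ref{thm:gn} with $h=1$ gives $\|\db g\|_P^2\lesssim\Psi(\lambda,1)$ for all $|\beta|<\alpha$.
\end{proof}

Both lower bounds use the following two constructions. Fix a ball $U$ with $|U|\le1/2$ and a closed cube $D_0$, with disjoint closures inside $(1/8,7/8)^d$. Fix also a smooth probability density $p_0$ on $\mX$ that vanishes on $U$ and is positive on $D_0$.

\emph{Slabs.} Let $m\ge1$ and $\bar x=x_1+\dots+x_d$. Take $\chi_0,\chi\in C_c^\infty(B(0,1))$ and $\varphi\in C_c^\infty((-1,1))$ with values in $[0,1]$, such that $\chi_0$ and $\varphi$ equal one near the origin and $\chi$ equals one near the support of $\chi_0$. For a ball $B(z,r)\subset U$ and $0<\delta\le1$, define
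\[
\pi_{z,r,\delta}(z+rx)=(r\delta)^\kappa\chi_0(x)\varphi(\bar x/\delta),\qquad f_{z,r}(z+rx)=c_0r^\alpha\chi(x)\bar x^m .
\]
For a small constant $c_0$ we have $\|f_{z,r}\|_\bbH\le R$. The $C^\kappa$ norm of $\pi_{z,r,\delta}$ is bounded in terms of $\kappa$ and $d$, and its integral is at most $1/2$. Let $P$ have density $\pi_{z,r,\delta}+(1-\int\pi_{z,r,\delta})p_0$. By Lemma~\ref{lem:ex}, $P\in\mathcal P(\kappa,L_0)$. On the support of $\pi_{z,r,\delta}$ we have $|f_{z,r}|\le c_0\delta^m$ and $\db f_{z,r}=c_0\,m!\,r^{\alpha-m}$. Hence
\begin{equation}\label{eq:slab}
\|f_{z,r}\|_P^2\lesssim\delta^{2m+\kappa+1},\qquad\|\db f_{z,r}\|_P^2\asymp r^{2(\alpha-m)+\kappa+d}\,\delta^{\kappa+1}.
\end{equation}
We write $f_*$ for $f_{z,r}$ when $B(z,r)=U$.

\emph{Bumps.} Fix a nonzero $\psi\in C_c^\infty(B(0,1))$. For small $h$, choose $N\asymp h^{-d}$ functions $u_i=h^{\alpha-d/2}\psi((\cdot-z_i)/h)$ with disjoint supports in $D_0$. By scaling,
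\begin{equation}\label{eq:bump}
\|u_i\|_\bbH\lesssim1,\qquad\|u_i\|_{L_2}^2\asymp h^{2\alpha},\qquad\|\db u_i\|_{L_2}^2\asymp h^{2(\alpha-m)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:krrlow}]
Let $\epsilon\in(0,1)$ be a small constant, chosen below. Take $f_0=f_*$ and the slab design with $\delta^{2m+\kappa+1}=\epsilon\lambda_*$. By \eqref{eq:slab},
\[
\|f_0\|_P^2\lesssim\epsilon\lambda_*,\qquad\|\db f_0\|_P^2\asymp(\epsilon\lambda_*)^\rho .
\]
If $n\lambda_*$ exceeds a large constant, then with probability at least $1/2$ we have both $\|f_0\|_n^2\le4\|f_0\|_P^2$ and \eqref{eq:compare} with $t=n\lambda_*$. We work on this event, where $\|g\|_P^2\le2\lambda_*\|g\|_{\lambda_*}^2$ for all $g\in\bbH$. The conditional risk is the sum of $\|\db(S_\lambda f_0-f_0)\|_P^2$ and $\EE[\|\db v_\lambda\|_P^2\mid X]$.

First let $\lambda\ge\lambda_*$, and put $w=S_\lambda f_0$. The normal equation gives
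\[
\|w\|_n^2+\lambda\|w\|_\bbH^2=\langle f_0,w\rangle_n\le\|f_0\|_n\|w\|_n .
\]
Thus the left side is at most $\|f_0\|_n^2$, and $\|w\|_{\lambda_*}^2\lesssim\epsilon$. Since $\rho<1-m/\alpha$, Theorem~\ref{thm:gn} with $h=1$ gives $\|\db w\|_P^2\lesssim\epsilon\lambda_*^\rho$. As $\rho<1$, this is at most $\frac14\|\db f_0\|_P^2$ for small $\epsilon$. The squared bias is then at least $c(\epsilon\lambda_*)^\rho$.

Now let $\lambda\le\lambda_*$. Take the bumps with $h^{2\alpha}=\lambda_*/\epsilon$, and put $b_i=u_i-S_\lambda u_i$. By Lemma~\ref{lem:krr}(a), $\|b_i\|_{\lambda_*}\le\|b_i\|_\lambda\lesssim1$. Since $p\ge p_0/2\gtrsim1$ on $D_0$, we get $\|b_i\|_{L_2(D_0)}^2\lesssim\lambda_*$. The usual Sobolev interpolation inequality on $D_0$ gives
\[
\|\db b_i\|_{L_2(D_0)}^2\lesssim\lambda_*^{1-m/\alpha}=\epsilon^{1-m/\alpha}h^{2(\alpha-m)} .
\]
For small $\epsilon$, \eqref{eq:bump} then implies $\|\db S_\lambda u_i\|_P^2\gtrsim h^{2(\alpha-m)}$. Also $\|u_i\|_n^2\lesssim h^{2\alpha}$ by \eqref{eq:compare}. The conditional variance is $\sigma^2$ times the squared Hilbert--Schmidt norm of the map $y\mapsto\db\hat f_\lambda$ from $\bbR^n$ to $L_2(P)$. The vectors $u_i(X)$ are nonzero and orthogonal, so
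\[
\EE[\|\db v_\lambda\|_P^2\mid X]\ge\sigma^2\sum_{i=1}^N\frac{\|\db S_\lambda u_i\|_P^2}{n\|u_i\|_n^2}\gtrsim\frac{h^{-2m-d}}n=\frac{(\lambda_*/\epsilon)^{-\gamma}}n .
\]
Fix $\epsilon$, and then take the upper limit $c$ on $\lambda_*$ so small that the bumps exist. Taking expectations proves the first claim. For \eqref{eq:krrlow}, choose $\lambda_*=n^{-1/(\rho+\gamma)}$ if $\rho+\gamma>1$, and $\lambda_*=C/n$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ml}]
Set $Q_{-1}=0$, $Q_J=I$ and $D_j=Q_j-Q_{j-1}$. Since $\sum_{j=0}^JD_j=I$, summation by parts in \eqref{eq:ml} gives
\[
\fML-f_0=\sum_{j=0}^Je_j,\qquad e_j=D_j(\hat f_{\lambda_j}-f_0).
\]

We first bound each $e_j$ in its own norm. We have $\|\cdot\|_{\lambda_j}\le\|\cdot\|_{\lambda_{j-1}}\le2^{d/2}\|\cdot\|_{\lambda_j}$, so $D_j$ has norm at most $1+2^{d/2}$ on $(\bbH,\|\cdot\|_{\lambda_j})$. For $j<J$, its rank is at most $2(2^j+1)^d\lesssim n\lambda_j$. For $j=J$, we have $\lambda_J^{-d/(2\alpha)}\asymp n\lambda_J$. Lemma~\ref{lem:krr} therefore gives
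\begin{equation}\label{eq:ej}
\EE[\|e_j\|_{\lambda_j}^2\mid X]\lesssim1,\qquad0\le j\le J .
\end{equation}

For $j\ge1$, both $Q_j$ and $Q_{j-1}$ preserve values on $G_{j-1}$, so $e_j$ vanishes there. By Lemma~\ref{lem:zeros}, $\|e_j\|_{L_2(\mX)}\lesssim2^{-j\alpha}\|e_j\|_\bbH$. The same bound is trivial for $j=0$. The definition of $J$ gives $1/n\le\lambda_j\le2^{-2j\alpha}$. We may thus apply Theorem~\ref{thm:gn} with $\lambda=\lambda_j$ and $h=2^{-j}$. Together with \eqref{eq:Lambda}, it yields
\[
\|\db e_j\|_P^2\lesssim\Psi(\lambda_j,2^{-j})\,\Lambda\,\|e_j\|_{\lambda_j}^2 .
\]
Since $\Lambda$ depends only on $X$, \eqref{eq:ej} and Minkowski's inequality give
\begin{equation}\label{eq:sum}
\big(\EE\|\db\fML-\db f_0\|_P^2\big)^{1/2}\lesssim\sum_{j=0}^J\Psi(\lambda_j,2^{-j})^{1/2}.
\end{equation}

It remains to evaluate the sum. We have $\lambda_j=2^{-(J-j)d}\lambda_J$ and $\log(e2^{-2j\alpha}/\lambda_j)\lesssim1+J-j$. Hence
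\[
\sum_{j=0}^J\lambda_j^{(1-m/\alpha)/2}\log(e2^{-2j\alpha}/\lambda_j)\lesssim\lambda_J^{(1-m/\alpha)/2}\asymp n^{-\frac{\alpha-m}{2\alpha+d}} .
\]
This settles the cases $m=0$ and $s\le0$. For $m\ge1$ and $s>0$ we must also sum $a_j^{1/2}$, where
\[
a_j=\lambda_j^\rho2^{-js(1-\rho)}=n^{-\rho}\,2^{j\{d\rho-s(1-\rho)\}} .
\]
This is a geometric sequence with $a_0=n^{-\rho}$. From $\lambda_J\le2^{-2J\alpha}$ and $2\alpha-s=2m+1$,
\[
a_J\le2^{-J\{s+(2m+1)\rho\}}=2^{-2J(\alpha-m)}\,2^{-J\{(2m+1)\rho-1\}} .
\]
Here $(2m+1)\rho\ge1$, with equality only if $\kappa=0$. If $d\rho\ne s(1-\rho)$, then
\[
\sum_ja_j^{1/2}\lesssim a_0^{1/2}+a_J^{1/2}\lesssim r_n(m,\kappa).
\]
If $d\rho=s(1-\rho)$, the sum equals $(J+1)a_J^{1/2}$. For $\kappa>0$ this is again at most a constant times $2^{-J(\alpha-m)}$. For $\kappa=0$ the equality reads $d=2ms$. This is the exceptional case, and there $J+1\lesssim\log(en)$.
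\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Under a fixed design law, the Kullback--Leibler divergence between the data distributions for $f$ and $f'$ is $n\|f-f'\|_P^2/(2\sigma^2)$. We use the Kullback--Leibler versions of the two-point bound and of Assouad's lemma \citep[Theorems 2.2 and 2.12]{tsybakov}.

For the first term of $r_n$, take the uniform design and the bumps with $h=cn^{-1/(2\alpha+d)}$. For $\theta\in\{0,1\}^N$, let $f_\theta=c_1h^{d/2}\sum_i\theta_iu_i$. Then $\|f_\theta\|_{W^k}\lesssim c_1h^{\alpha-k}$ for $k=0$ and $k=\lceil\alpha\rceil$. By interpolation, $\|f_\theta\|_\bbH\le R$ for small $c_1$. Neighboring hypotheses have divergence of order $nh^{2\alpha+d}\lesssim1$. On the support of the bump where they differ, their derivatives are at squared distance of order $h^{d+2(\alpha-m)}$. Assouad's lemma gives a squared risk of at least $cNh^{d+2(\alpha-m)}\asymp n^{-2(\alpha-m)/(2\alpha+d)}$. For $m=0$ this is the larger term, and the proof is complete.

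For $m\ge1$, take the slab design in $U$ with $\delta^{2m+\kappa+1}=1/n$, and the hypotheses $0$ and $f_*$. By \eqref{eq:slab}, their divergence is bounded and $\|\db f_*\|_P^2\asymp n^{-\rho}$. The two-point bound gives the second term of $r_n$.

For the last claim, choose disjoint balls $B(z_i,r_i)\subset U$ with $r_i=ci^{-2}$, $i\ge1$. Let
\[
\pi=\sum_{i\geq1}\pi_{z_i,r_i,2^{-i}},\qquad p=\pi+\Big(1-\int\pi\Big)p_0 .
\]
The summands have disjoint supports and uniformly bounded $C^\kappa(\bbR^d)$ norms. Hence $p$ is a density whose $C^\kappa$ norm is bounded in terms of $\kappa$ and $d$. Under this density, \eqref{eq:slab} holds for each $f_{z_i,r_i}$ with $\delta=2^{-i}$. Given $n$, take the least $i\ge1$ with $2^{-i(2m+\kappa+1)}\le1/n$. Then $i\lesssim\log(en)$, and the two-point bound for $0$ and $f_{z_i,r_i}$ gives a squared risk of at least $c\,n^{-\rho}(\log en)^{-C}$.
\end{proof}

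\end{document}
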